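# An Asynchronous Explicit Iteration Method for Convex Feasibility Problems in Hilbert Spaces: the Sharp Constant π/2 for Steady Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note extends the strong convergence of the regularized parallel projection method of Buong and Son to residuals computed from outdated iterates, with a separate and possibly unbounded delay for each set. We assume that a solution exists and that the regularization parameters and steps satisfy $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$. The age of a residual is the sum of the step sizes used since its iterate was produced. If $\beta_n\to0$ and the ages have limits, the method converges in norm whenever these limits add up to less than $\pi/2$, and this constant cannot be increased. For arbitrary delays it converges whenever the upper limits of the ages add up to less than $4/3$; the best constant in this case is at most $3/2$.

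**Mathematics Subject Classification:** 90C25, 47J25, 65Y05, 34K20

**Keywords:** Convex feasibility problem, projection operator, Tikhonov regularization, asynchronous iteration, strong convergence

## 1. Introduction

Let $C_j$, $j\in J=\{1,\dots,N\}$, be closed convex subsets of a real Hilbert space $H$, with projections $P_j$ and residuals $A_j=I-P_j$. In the convex feasibility problem one looks for a point of $C=\bigcap_jC_j$. Alternating or averaged projections converge weakly to such a point, but need not converge in norm [4], [13]. Iterative regularization [1], [5] repairs this defect. Buong and Son [6] used it in the parallel form

$$z_{n+1}=z_n-\beta_n\Big(\sum_{j\in J}A_j(z_n)+\alpha_n(z_n-\bar x)\Big),\qquad z_0,\bar x\in H,\tag{1.1}$$

and obtained the following result.

**Theorem 1.1** [6] *Let $C\neq\emptyset$, $1\ge\alpha_n\searrow0$, $0<\beta_n\to0$, and*

$$\frac{\alpha_n-\alpha_{n+1}}{\alpha_n\beta_n}\to0,\qquad\frac{\beta_n}{\alpha_n}\to0,\qquad\sum_n\alpha_n\beta_n=\infty.$$

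*Then $z_n\to P_C(\bar x)$.*

It is now understood that ratio conditions of this kind are unnecessary for averaged mappings [21] and for gradient flows [10]. There are also versions with variable operators and strings [7], [8], and rates under error bounds [2]. These methods are synchronous, so each step of (1.1) has to wait for the slowest projection. If it does not wait, the iteration becomes

$$z_{n+1}=z_n-\beta_n\Big(\sum_{j\in J}A_j(z_{k_j(n)})+\alpha_n(z_n-\bar x)\Big),\qquad 0\le k_j(n)\le n.\tag{1.2}$$

Put $s_n=\sum_{i<n}\beta_i$ and define the lower and upper *ages* of the $j$-th residual by

$$a_j=\liminf_{n\to\infty}\,(s_n-s_{k_j(n)}),\qquad b_j=\limsup_{n\to\infty}\,(s_{n+1}-s_{k_j(n)}).\tag{1.3}$$

We call the delays *steady* if $a_j=b_j<\infty$ for all $j$. This forces $\beta_n\to0$, as in Theorem 1.1, and allows $n-k_j(n)\to\infty$.

Without regularization, (1.2) is the incremental aggregated gradient method for $\frac12\sum_jd^2(\cdot,C_j)$. The best convergence conditions for it that we know have the constant $1$. For a constant step and delays at most $d$, the condition in [20] is $N\beta(d+\frac12)<1$. For variable steps, [23] keeps $N\max_j(s_{n+1}-s_{k_j(n)})$ below $1$. Other iterations handle delays by averaging outdated points [17] or by projecting onto auxiliary half-spaces [9]; those results do not apply to (1.2).

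Larger constants are known for special delay equations. The scalar equation $\dot u(t)=-u(t-\tau)$ is asymptotically stable exactly when $\tau<\pi/2$; see [12], and [15] for its discrete analogue. For variable delays the scalar threshold is the constant $3/2$ of Myshkis and Yorke [24]. Following a conjecture of Johari and Tan [14], Vinnicombe [22] obtained the constant $\pi/2$ for linearized networks with unequal constant delays. Peet and Lall [18] proved a global result for a nonlinear scalar model with one delay.

We treat arbitrary convex sets and unequal delays. Assuming $C\ne\emptyset$, $0\le\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$, we prove in Section 2 that (1.2) converges strongly to $P_C(\bar x)$ in each of the following cases:

(A) the delays are steady and $\sum_jb_j<\pi/2$;

(B) the delays are arbitrary and $\sum_jb_j<4/3$.

Theorem 1.1 is contained in the case $b_j=0$. We also show that the constant in (A) is the best possible. The best constant in (B) lies between $4/3$ and $3/2$, and we do not determine it. The convergence proof covers every finite sum of convex functions with Lipschitz gradients that has a minimizer.

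Several tools come from control theory: the positivity behind the multipliers of Zames and Falb [25], [19], the tangent line to the Nyquist curve used in [22], the two-term approximation of a variable delay [11], and the homotopy argument of Megretski and Rantzer [16]. The new ingredient is Lemma 2.2. It gives one test function that works for all convex functions and all delays, with a loss proportional to the delay, so that the contributions of the sets can be added.

In what follows, $\to$ denotes norm convergence. For functions with values in $H$, the norms of $L^2(\mathbb R)$ and $L^2(-\infty,T)$ are written $\|\cdot\|_2$ and $\|\cdot\|_{2,T}$.

## 2. Main result

From now on $A_j=\nabla f_j$, where $f_j:H\to\mathbb R$ is convex and $A_j$ is Lipschitz with constant $L_j>0$. We put $f=\sum_jf_j$ and $L=\sum_jL_j$, and denote the set of minimizers of $f$ by $S$. The feasibility problem corresponds to $f_j=\frac12d^2(\cdot,C_j)$ and $L_j=1$; then $S=C$ if $C\neq\emptyset$.

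For a convex function $\varphi$ with $\Lambda$-Lipschitz gradient we use the standard inequalities (cf. [3, Chapter 18])

$$\frac1{2\Lambda}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac\Lambda2\|x-y\|^2.\tag{2.1}$$

Set

$$q=\frac2\pi,\qquad\zeta=q+i,\qquad R=|\zeta|^2=1+q^2,$$

and, for $0\le a\le b$,

$$\theta(a,b)=\min\Big\{\frac{a+b}\pi+\frac35(b-a),\ \frac34\,b\Big\}.$$

We begin with three lemmas.

**Lemma 2.1** *For $\xi\ge0$ let*

$$\nu(\xi)=\zeta+(1-q)(1-i)\sqrt{q\xi},\qquad\mu(\xi)=2\zeta+0.3(1-i)\sqrt\xi+0.8\,\xi.$$

*Then*

*(i) $|\zeta e^{i\xi}-\nu(\xi)|^2\le4q\xi\operatorname{Re}\nu(\xi)$;*

*(ii) $|\zeta(1+e^{i\xi})-\mu(\xi)|^2\le3.6\,\xi\,(\operatorname{Re}\mu(\xi)-0.6\,\xi)$.*

**Proof.** (i) Put $r=\sqrt{q\xi}$ and $\delta=(1-q)^2$. Half of the difference between the right and left sides is

$$F=(2q-\delta)r^2+2(1-q)r^3-(R-\delta r)(1-\cos\xi)-(1-q^2)r\sin\xi.\tag{2.2}$$

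With $y=\xi-\pi/2=(r^2-1)/q$, this can be rewritten as

$$F=\frac{1-q}q\big((1+q)r+R\big)(r-1)^2+(R-\delta r)(y-\sin y)+(1-q^2)r(1-\cos y).\tag{2.3}$$

If $r\le0.7$, we use $1-\cos\xi\le\xi^2/2$ and $\sin\xi\le\xi$ in (2.2) and obtain

$$F\ge r^2\Big(2q-\delta-\frac\delta q\,r-\frac R{2q^2}\,r^2\Big)\ge r^2(1.14-0.21r-1.74r^2)\ge0.$$

If $0.7\le r\le1$, the first term of (2.3) is at least $1.45(r-1)^2$ and the third is nonnegative. Since $(1+r)^3(1-r)$ decreases on this interval, the absolute value of the second term is at most

$$\frac{R|y|^3}6=\frac R{6q^3}(1+r)^3(1-r)^3\le1.34(r-1)^2.$$

If $1\le r\le R/\delta$, all three terms of (2.3) are nonnegative. If $r>R/\delta$, then (2.2) gives $F\ge(2q-\delta)r^2-(1-q^2)r>0$.

(ii) The case $\xi=0$ is trivial. For $\xi>0$ define

$$U(\xi)=q(1-\cos\xi)+\sin\xi,\qquad D(\xi)=(1+q)\sin\xi-(1-q)(1-\cos\xi),$$

$$\Phi(\xi)=2R\,\frac{1-\cos\xi}\xi+1.6\,U(\xi),\qquad\Psi(\xi)=0.6\,\frac{D(\xi)}{\sqrt\xi}-0.6\sqrt\xi-0.08\,\xi.$$

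After expansion and division by $\xi$, (ii) becomes $\Phi+\Psi\le7.2q-0.18=4.403\ldots$. We show that $\Phi+\Psi\le4.39$. Direct evaluation gives the following upper bounds.

| $\xi$ | 1.3 | 1.6 | 1.7 | 1.8 | 1.9 | 2 |
|---|---|---|---|---|---|---|
| $\Phi(\xi)\le$ | 3.88 | 4.46 | 4.61 | 4.73 | 4.82 | 4.89 |
| $\Psi(\xi)\le$ | −0.09 | −0.28 | −0.36 | −0.43 | −0.51 | −0.59 |

The function $\Phi$ increases on $(0,2]$, because $\tan(\xi/2)\le\xi$ and $q\sin\xi+\cos\xi>0$ there. On $(0,1.3]$ the bound $D\le(1+q)\xi$ gives $\Psi\le0.6q\sqrt\xi\le0.44$, so $\Phi+\Psi\le4.32$.

On $[1.3,2]$ the function $D$ is concave, with $D>0.97$ and $D'\le D'(1.3)<0.09$. Hence $2\xi D'<D$, and $\Psi$ decreases. Between consecutive nodes $\xi'<\xi''$ of the table we therefore have $\Phi+\Psi\le\Phi(\xi'')+\Psi(\xi')\le4.39$.

Finally let $\xi\ge2$. Then $1-\cos\xi\le0.73\,\xi$. This is clear for $\xi\ge\pi$, and on $[2,\pi]$ it follows from concavity and the tangent at $3\pi/4$. Since $U\le q+\sqrt R$, we get $\Phi\le4.97$. The function $D$ decreases on $[2,\pi]$, is nonpositive on $[\pi,2\pi]$, and never exceeds $1+q$. As $(1+q)/\sqrt{2\pi}<D(2)/\sqrt2$, it follows that $\Psi(\xi)\le\Psi(2)$. Thus $\Phi+\Psi\le4.38$. ∎

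Let $x:\mathbb R\to H$ be Lipschitz with compact support. We use the unitary Fourier transform with kernel $e^{-i\omega t}$ and values in the complexification of $H$, whose inner product is linear in the first argument. Define $w\in L^2(\mathbb R;H)$ by

$$\hat w(\omega)=(i\omega+q|\omega|)\,\hat x(\omega).$$

By Plancherel's theorem,

$$\int\langle w,\dot x\rangle\,dt=\|\dot x\|_2^2,\qquad\|w\|_2=\sqrt R\,\|\dot x\|_2\le1.2\,\|\dot x\|_2.\tag{2.4}$$

**Lemma 2.2** *Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let $\sigma:\mathbb R\to\mathbb R$ be measurable with $0\le a\le t-\sigma(t)\le b$. Then, for $x$ and $w$ as above,*

$$\int\big\langle w(t),\nabla\varphi(x(\sigma(t)))\big\rangle\,dt\ge-\Lambda\,\theta(a,b)\,\|\dot x\|_2^2.$$

**Proof.** We may assume $\Lambda=1$. The function $g=\nabla\varphi\circ x$ is Lipschitz with compact support, and $\|\dot g\|\le\|\dot x\|$ almost everywhere. For a continuous function $M$ of at most quadratic growth put

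$$\mathcal I(M)=2\operatorname{Re}\int_0^\infty M(\omega)\langle\hat x-\hat g,\hat g\rangle\,d\omega.$$

Apply the first inequality of (2.1) to $x(t)$ and $x(t-s)$, and integrate over $t$. The values of $\varphi$ cancel, and

$$\int\langle x(t)-x(t-s),g(t)\rangle dt\ge\frac12\int\|g(t)-g(t-s)\|^2dt=\int\langle g(t)-g(t-s),g(t)\rangle dt.$$

This says that $\mathcal I(1-e^{-i\omega s})\ge0$ for every real $s$. Dividing by $s$ and letting $s\to0$ from both sides, we obtain $\mathcal I(i\omega)=0$. Adding the inequalities for $s$ and $-s$ gives $\mathcal I(1-\cos\omega s)\ge0$. Now, for $\omega>0$,

$$\omega^2=\lim_{s\to0}\frac{2(1-\cos\omega s)}{s^2},\qquad\omega=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{s^2}\,ds,$$

$$(1-i)\omega^{3/2}=\frac3{2\sqrt{2\pi}}\int_0^\infty\frac{1-e^{-i\omega s}-i\omega s}{s^{5/2}}\,ds.$$

Dominated convergence and Fubini's theorem apply because $x,g,\dot x,\dot g\in L^2$. Therefore

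$$\mathcal I(i\omega)=0,\quad\mathcal I(\omega)\ge0,\quad\mathcal I\big((1-i)\omega^{3/2}\big)\ge0,\quad\mathcal I(\omega^2)\ge0.$$

In particular, $\mathcal I(\omega\nu(\omega\tau))\ge0$ and $\mathcal I(\omega\mu(\omega\tau))\ge0$ for every $\tau\ge0$.

Consider first a constant delay $\tau\ge0$, and write $\xi=\omega\tau$. Then

$$\begin{aligned}&\int\langle w(t),g(t-\tau)\rangle dt+q\tau\|\dot x\|_2^2-\mathcal I(\omega\nu(\omega\tau))\\&\qquad=2\int_0^\infty\omega\Big[q\xi\|\hat x\|^2+\operatorname{Re}\big((\zeta e^{i\xi}-\nu(\xi))\langle\hat x,\hat g\rangle\big)+\operatorname{Re}\nu(\xi)\|\hat g\|^2\Big]d\omega.\end{aligned}$$

The bracket is nonnegative by Lemma 2.1(i). Hence

$$\int\langle w(t),g(t-\tau)\rangle dt\ge-\frac2\pi\,\tau\,\|\dot x\|_2^2.\tag{2.5}$$

For a variable delay we have

$$\|2g(\sigma(t))-g(t-a)-g(t-b)\|\le\int_{t-b}^{t-a}\|\dot g(s)\|ds.$$

The right side has $L^2$ norm at most $(b-a)\|\dot g\|_2$. By (2.4),

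$$2\int\langle w,g\circ\sigma\rangle dt\ge\int\langle w(t),g(t-a)+g(t-b)\rangle dt-1.2(b-a)\|\dot x\|_2\|\dot g\|_2.\tag{2.6}$$

Together with (2.5), this proves the lemma with the first expression in $\theta$.

For the second expression we may take $a=0$ in (2.6). Since $2\|\dot x\|_2\|\dot g\|_2\le\|\dot x\|_2^2+\|\dot g\|_2^2$,

$$2\int\langle w,g\circ\sigma\rangle dt+\frac32b\|\dot x\|_2^2\ge\int\langle w(t),g(t)+g(t-b)\rangle dt+0.9b\|\dot x\|_2^2-0.6b\|\dot g\|_2^2.$$

With $\xi=\omega b$, the right side is the sum of $\mathcal I(\omega\mu(\omega b))\ge0$ and

$$2\int_0^\infty\omega\Big[0.9\xi\|\hat x\|^2+\operatorname{Re}\big((\zeta(1+e^{i\xi})-\mu(\xi))\langle\hat x,\hat g\rangle\big)+(\operatorname{Re}\mu(\xi)-0.6\xi)\|\hat g\|^2\Big]d\omega.$$

This integral is nonnegative by Lemma 2.1(ii). ∎

The test function $w$ depends on the future of $x$. The next lemma turns Lemma 2.2 into an estimate that involves only the past.

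**Lemma 2.3** *Assume $f_j(0)=0$ and $A_j(0)=0$ for all $j$. Let $\sigma_j:\mathbb R\to\mathbb R$ be measurable with $0\le a_j\le t-\sigma_j(t)\le b_j$, and let $\Theta=\sum_jL_j\theta(a_j,b_j)<1$. Put $K=1.2/(1-\Theta)$. Then every locally Lipschitz $x:\mathbb R\to H$ that vanishes near $-\infty$ satisfies*

$$\|\dot x\|_{2,T}\le K\Big\|\dot x+\sum_{j\in J}A_j(x\circ\sigma_j)\Big\|_{2,T}\qquad\text{for all }T\in\mathbb R.$$

**Proof.** Fix $h>0$ with $h\ge\max_jb_j$. For $\lambda\in[0,1]$ put

$$E_\lambda x=\dot x+\sum_{j\in J}\big[(1-\lambda)A_j(x)+\lambda A_j(x\circ\sigma_j)\big],\qquad V_x(t)=\int_{t-h}^t\|\dot x(s)\|^2ds.$$

For $s\in[t-h,t]$ we have $\|x(t)-x(s)\|^2\le hV_x(t)$. Convexity gives $f_j(v)\le\langle A_j(v),v\rangle$. Combining this with the second inequality of (2.1), we get

$$\langle A_j(v),u\rangle\ge f_j(u)-\frac{L_j}2\|u-v\|^2\qquad(u,v\in H).$$

Consequently, almost everywhere,

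$$\frac d{dt}\|x\|^2\le-2f(x)+LhV_x+2\langle E_\lambda x,x\rangle.\tag{2.7}$$

If $x$ has compact support, Lemma 2.2 and (2.4) yield $\int\langle w,E_\lambda x\rangle dt\ge(1-\Theta)\|\dot x\|_2^2$. Here the undelayed terms are covered by $\theta(0,0)=0$. So, for such $x$,

$$\|\dot x\|_2\le K\|E_\lambda x\|_2.\tag{2.8}$$

Call $\lambda$ *admissible* if there is a finite $K'$ such that $\|\dot x\|_{2,T}\le K'\|E_\lambda x\|_{2,T}$ for all $x$ and $T$ as in the statement. We claim that one can then take $K'=K$.

Given $x$ and $T$, redefine $x$ on $(T,\infty)$ as the solution of $E_\lambda x=0$. This solution exists for all times by Picard iteration, since the $A_j$ are Lipschitz and $\sigma_j(t)\le t$. Admissibility gives $\dot x\in L^2(\mathbb R)$. Thus $V_x$ is integrable and tends to zero. By (2.7) and $f\ge0$, the function $x$ is bounded and $f(x)$ is integrable. Choose $t_m\to\infty$ with $f(x(t_m))\to0$.

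Fix $\ell>0$. Let $x_m$ agree with $x$ up to $t_m$, pass linearly from $x(t_m)$ to $0$ on $[t_m,t_m+\ell]$, and vanish afterwards. By (2.1) and convexity, for $t\ge t_m$,

$$\|A_j(x_m(t))\|^2\le2L_jf_j(x_m(t))\le2L_jf(x(t_m)).$$

Since also $V_x(t_m)\to0$, the supremum of $\|A_j(x_m)\|$ over $[t_m-h,\infty)$ tends to zero. Moreover, $E_\lambda x_m$ vanishes on $(T,t_m)$ and after $t_m+\ell+h$. Applying (2.8) to $x_m$ and letting $m\to\infty$, we find

$$\|\dot x\|_{2,T}^2\le K^2\Big(\|E_\lambda x\|_{2,T}^2+\ell^{-1}\sup_t\|x(t)\|^2\Big).$$

The claim follows as $\ell\to\infty$.

The value $\lambda=0$ is admissible, because

$$\int_{-\infty}^T\langle E_0x,\dot x\rangle dt=\|\dot x\|_{2,T}^2+f(x(T)).$$

Furthermore, $\|E_\lambda x-E_{\lambda'}x\|_{2,T}\le|\lambda-\lambda'|Lh\|\dot x\|_{2,T}$. By the claim, if $\lambda$ is admissible, so is every $\lambda'\in[0,1]$ with $|\lambda-\lambda'|\le1/(2KLh)$. After finitely many such steps we reach $\lambda=1$, and the claim gives the constant $K$. ∎

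We can now state the convergence theorem.

**Theorem 2.1** *Let $S\ne\emptyset$, $\alpha_n\ge0$ and $\beta_n>0$. Suppose that*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$;*

*(ii) the ages (1.3) are finite and $\sum_{j\in J}L_j\,\theta(a_j,b_j)<1$.*

*Then, for all $z_0,\bar x\in H$, the sequence (1.2) converges in norm to $x_*=P_S(\bar x)$.*

*Condition (ii) holds if the delays are steady and $\sum_jL_jb_j<\pi/2$. It holds for arbitrary delays if $\sum_jL_jb_j<4/3$.*

**Proof.** The last two assertions follow from $\theta(b,b)=2b/\pi$ and $\theta(a,b)\le3b/4$.

Move the origin to $x_*$, and replace $f_j$ by $f_j-f_j(0)-\langle A_j(0),\cdot\rangle$. Since $\sum_jA_j(0)=0$, this changes neither (1.2) nor $S$. We then have $f_j\ge f_j(0)=0$, $A_j(0)=0$, and $\langle\bar x,y\rangle\le0$ for $y\in S$.

For each $\varepsilon>0$ there is $M_\varepsilon$ such that

$$2\langle\bar x,y\rangle\le\varepsilon+\tfrac12\|y\|^2+M_\varepsilon f(y)\qquad\text{for all }y\in H.\tag{2.9}$$

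Indeed, suppose that $y_m$ violates (2.9) with the constant $m$, for $m=1,2,\dots$. Then $\{y_m\}$ is bounded and $f(y_m)\to0$. A weak cluster point $y$ belongs to $S$ and satisfies $2\langle\bar x,y\rangle\ge\varepsilon$, which is impossible.

By (i), $s_n\to\infty$. Let $z$ be the piecewise linear function with $z(s_n)=z_n$. For $t\in[s_n,s_{n+1})$ put $\alpha(t)=\alpha_n$, $\sigma_0(t)=s_n$ and $\sigma_j(t)=s_{k_j(n)}$. Then (1.2) reads

$$\dot z+\sum_{j\in J}A_j(z\circ\sigma_j)=e,\qquad e=-\alpha\,(z\circ\sigma_0-\bar x).$$

Since $\theta$ is continuous, we can enlarge the intervals $[a_j,b_j]$ slightly within $[0,\infty)$ and keep (ii). With $h=\max_jb_j>0$, there is then $t_0\ge h$ such that $t-\sigma_j(t)\in[a_j,b_j]$ for $t\ge t_0$ and $j\in J$. For these $t$ also $0\le t-\sigma_0(t)\le h$. For all real $t<t_0$ we redefine $\sigma_j(t)=t-b_j$. Put

$$V(t)=\int_{t-h}^t\|\dot z(s)\|^2ds,\qquad W(t)=\|z(t)\|^2+V(t).$$

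The constants $c_0,\dots,c_3$ below do not depend on $t_1$, $T$ or $\varepsilon$.

Let $T\ge t_1\ge t_0$. Let $x$ equal $z$ on $[t_1-h,\infty)$, vanish up to $t_1-h-1$, and be linear in between. Then $\|E_1x\|_{2,t_1}^2\le c_0W(t_1)$. After $t_1$ we have $E_1x=e$ and $\|e\|^2\le c_0\alpha^2(W+1)$. Lemma 2.3 therefore gives

$$V(T)+\int_{t_1}^TV\,dt\le(1+h)\|\dot x\|_{2,T}^2\le c_1W(t_1)+c_1\int_{t_1}^T\alpha^2(W+1)\,dt.\tag{2.10}$$

Next,

$$-2\langle z\circ\sigma_0,z\rangle\le-\|z\|^2+\|z-z\circ\sigma_0\|^2\le-\|z\|^2+hV.$$

Once $t$ is so large that $\alpha\le1$ and $\alpha M_\varepsilon\le2$, inequalities (2.7) and (2.9) imply

$$\frac d{dt}\|z\|^2\le-\frac\alpha2W+\varepsilon\alpha+c_2V,\qquad c_2=Lh+h+1.$$

We integrate this inequality, add $V(T)$ to both sides and use (2.10). Eventually $c_1c_2\alpha\le\min\{\varepsilon,1/4\}$. Hence there is $t_\varepsilon$ such that, with $c_3=1+c_1c_2$,

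$$W(T)\le c_3W(t_1)+\frac14\int_{t_1}^T\alpha\,(8\varepsilon-W)\,dt\qquad(T\ge t_1\ge t_\varepsilon).\tag{2.11}$$

Since $\int^\infty\alpha\,dt=\infty$ and $W\ge0$, (2.11) shows that $W(t')\le9\varepsilon$ for some $t'\ge t_\varepsilon$. Let $T>t'$ and $W(T)>9\varepsilon$. By continuity there is a last $t_1\in[t',T)$ with $W(t_1)\le9\varepsilon$. For this $t_1$ the integral in (2.11) is nonpositive, so $W(T)\le9c_3\varepsilon$.

Thus $\limsup_{T\to\infty}W(T)\le9c_3\varepsilon$ for every $\varepsilon>0$. Therefore $z_n\to0=x_*$. ∎

The next result limits the possible constants. It holds for every $N$ and for every choice of parameters allowed in Theorem 1.1. Part (ii) adapts the classical example of Myshkis; see [24].

**Theorem 2.2** *Let $0\le\alpha_n\to0$, $0<\beta_n\to0$ and $\sum_n\beta_n=\infty$. Consider the feasibility problem with $H=\mathbb R$ and $C_1=\dots=C_N=\{0\}$, and let $\bar x\in\mathbb R$, $z_0\ne0$.*

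*(i) For every $\tau\in(\pi/2,2]$ there are steady delays with $\sum_jb_j=\tau$ for which (1.2) is unbounded.*

*(ii) For every $\tau\in(3/2,2]$ there are delays with $\sum_jb_j=\tau$ for which (1.2) is unbounded.*

**Proof.** We take $k_j(n)=k(n)$ for all $j$. Replacing $(\alpha_n,\beta_n)$ by $(\alpha_n/N,N\beta_n)$, we may assume $N=1$. By symmetry we may assume $z_0<0$. Let $z(t)$ be the piecewise linear interpolation used above.

Suppose first that $k(n)=0$ for all $n$. For any fixed $M$ and all large $n$,

$$z_{n+1}-M=(1-\alpha_n\beta_n)(z_n-M)+\beta_n\big(|z_0|-\alpha_n(M-\bar x)\big)\ge\min\{z_n-M,0\}+\tfrac12\beta_n|z_0|.$$

Hence $z_n\to+\infty$, and then $|z_{n+1}-z_n|=o(\beta_nz_n)$. It follows that

$$z(s_m+\cdot)/z_m\to1\quad\text{uniformly on }[-6,0]\text{ as }m\to\infty.\tag{2.12}$$

In both constructions we keep $k(n)=0$ for $n<m$, where $m$ will be large. We write $\varepsilon_m$ for quantities that tend to zero as $m\to\infty$.

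(i) For $n\ge m$ let $k(n)$ be the largest $k$ with $s_k\le s_n-\tau$. These delays are steady with age $\tau$. Put $X=C[-6,0]$ and $\phi_t=z(t+\cdot)\in X$. For $t\ge s_m$, the time at which $z$ is read differs from $t-\tau$ by at most $\varepsilon_m$. Near $t-\tau$, the slope of $z$ is bounded by a constant times $1+\|\phi_t\|$. Therefore

$$|\dot z(t)+z(t-\tau)|\le\varepsilon_m(1+\|\phi_t\|).$$

Let $\mathcal T(t)$ be the solution semigroup of $\dot u(t)=-u(t-\tau)$ on $X$. For each fixed $T$, Gronwall's inequality gives

$$\|\phi_{t+T}-\mathcal T(T)\phi_t\|\le\varepsilon_m(1+\|\phi_t\|)\qquad(t\ge s_m).\tag{2.13}$$

We use two classical facts [12, Chapter 7 and Appendix]. For $\pi/2<\tau<5\pi/2$, the equation $\lambda+e^{-\lambda\tau}=0$ has a root $\lambda$ with positive real part and has no imaginary root. Consequently $X=X^+\oplus X^-$, where both subspaces are closed and invariant, $\mathcal T$ expands exponentially on the finite-dimensional space $X^+$, and $\mathcal T$ decays exponentially on $X^-$. Let $\Pi^\pm$ be the corresponding projections.

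The functional

$$\psi(\phi)=\phi(0)-\int_{-\tau}^0e^{-\lambda(\tau+s)}\phi(s)\,ds$$

satisfies $\psi(\mathcal T(t)\phi)=e^{\lambda t}\psi(\phi)$ and $\psi(1)=-1/\lambda\ne0$. So $\Pi^+1\ne0$. By (2.12), there is $\kappa\ge1$ such that, for all large $m$, the function $\phi_{s_m}$ belongs to

$$\mathcal K=\{\phi:\ \|\Pi^+\phi\|\ge1,\ \|\Pi^-\phi\|\le\kappa\|\Pi^+\phi\|\}.$$

Choose $T$ so that $\mathcal T(T)$ multiplies norms by at least $3$ on $X^+$ and by at most $1$ on $X^-$. If $m$ is large, $t\ge s_m$ and $\phi_t\in\mathcal K$, then (2.13) gives

$$\|\Pi^+\phi_{t+T}\|\ge2\|\Pi^+\phi_t\|,\qquad\|\Pi^-\phi_{t+T}\|\le(\kappa+1)\|\Pi^+\phi_t\|.$$

Hence $\phi_{t+T}\in\mathcal K$. By induction, $z$ is unbounded.

(ii) Divide the indices $n\ge m$ into cycles. If a cycle starts at $p$, the next one starts at the first $p'$ with $s_{p'}\ge s_p+\tau+1$. For $p\le n<p'$ let $k(n)$ be the largest $k$ with $s_k\le\max\{s_p,s_n-\tau\}$. The upper age is $\tau$.

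Apart from the vanishing regularization term, a cycle is an Euler scheme for $\dot u(t)=-u(\max\{0,t-\tau\})$. The solution with $u(0)=1$ equals $1-t$ on $[0,\tau]$, and $u(\tau+1)=\frac12-\tau$. Gronwall's inequality gives, uniformly over the cycles,

$$\big|z_{p'}-(\tfrac12-\tau)z_p\big|\le\varepsilon_m(1+|z_p|).$$

We have $\tau-\frac12>1$, and $|z_m|\ge1$ for large $m$. Thus, for large $m$, $|z_p|$ grows geometrically from cycle to cycle. ∎

**Remarks.** 1. The parameters suggested in [6] are $\beta_n=(1+n)^{-1/2}$ and $\alpha_n=(1+n)^{-p}$ with $0<2p<1$. With them, the $j$-th residual may lag by $(\tau_j+o(1))\sqrt n$ iterations if $\sum_jL_j\tau_j<\pi/2$. It may lag by any number of iterations up to $\tau_j\sqrt n$ if $\sum_jL_j\tau_j<4/3$.

2. Let the step be a constant $\beta$. For arbitrary delays $n-k_j(n)\le d_j$, condition (ii) of Theorem 2.1 holds when
$$\beta\sum_jL_j(d_j+1)<\frac43.$$
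With a common bound $d$, this improves the range $L\beta(d+\frac12)<1$ of [20] for every $d\ge2$, though not for $d\le1$. For fixed delays $n-k_j(n)=d_j$ (for large $n$), it is enough that
$$\beta\sum_jL_j\Big(d_j+\frac32\Big)\le\frac\pi2.$$
For comparison, the recursion $u_{n+1}=u_n-L\beta u_{n-d}$ is asymptotically stable only if $L\beta<2\sin\frac\pi{4d+2}$ [15], which implies $L\beta(d+\frac12)<\pi/2$.

3. The sets need not intersect. If $\sum_jd^2(\cdot,C_j)$ attains its minimum, Theorem 2.1 gives the least-squares solution nearest to $\bar x$.

4. Suppose that $\alpha_n=0$ for all $n$, $\sum_n\beta_n=\infty$, $S\neq\emptyset$, and condition (ii) of Theorem 2.1 holds. Then $z_n$ converges weakly to a point of $S$. Indeed, (2.10) shows that $V$ is integrable. By (2.7), with any $y\in S$ as origin, $\|z(t)-y\|$ has a limit and $f(z)-\min f$ is integrable. The function $z$ is bounded, hence Lipschitz, so $f(z(t))\to\min f$. Opial's lemma [3] completes the argument.

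5. Passing beyond the constant $1$ requires more than firm nonexpansiveness of the residuals. For $0<\gamma<\pi/2$, multiplication by $A=e^{-i\gamma}\cos\gamma$ is firmly nonexpansive on $\mathbb C$. The equation $\dot u(t)=-Au(t-\tau)$ has the periodic solution $e^{it\cos\gamma}$ when $\tau=(\pi/2-\gamma)/\cos\gamma$, and this value tends to $1$ as $\gamma\to\pi/2$.
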